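# A Direct Proof of the Security-Privacy Frontier

Claude

*Autonomous unpublished manuscript*

***Abstract*—A monitoring record that reveals attacks also reveals people. For a known benign state, a fixed false-alarm budget and leakage charged through Gaussian differential privacy, Ruzbahani found the least privacy risk compatible with a given security risk. We prove this frontier theorem at full strength, with no lemma and no quoted result beyond calculus. The lower bound is one instance of the definition of visibility. Attainment follows by integrating a product of two factors of equal sign, which is the classical Neyman-Pearson sign argument. Neither a trade-off function nor the exact visibility of the Gaussian mechanism has to be computed. The original proof is already short, so the gain lies in the steps and prerequisites removed. In the same model, one factorization gives the five regimes of the frontier's slope. The power law for strategic attackers, valid when their best response is in range, follows because the distance from the benign state is an optimal statistic against all attacks at once.**

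***Index Terms*—Gaussian differential privacy, hypothesis testing, security monitoring, elementary proof, trade-off.**

## I. Introduction

Noise in a monitoring record protects the people observed, and it protects an intruder in the same way. Ruzbahani [1] measures both effects by one number, the visibility of the record, and counts privacy losses from the record and from missed attacks. The main result [1, Th. 1] is a formula for the resulting frontier, together with a mechanism that attains it and an expression for its slope.

The proof in [1] has several layers. The Neyman-Pearson lemma gives the trade-off function of two normal laws, which is quoted from [2]. That function and the Lipschitz constant of a statistic give the exact visibility of the Gaussian mechanism. A separate proposition bounds detection, and the theorem combines these facts. We know of no other proof.

We work with a single function, the probability that the detector stays silent at a given state. The false-alarm budget bounds its value at the benign state, the security risk is proportional to its value at the attacked state, and visibility limits how fast it can fall between them. This paper gives three proofs.

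- We prove all three parts of the frontier theorem directly from the definitions (Theorem 1). The only estimate is one pointwise inequality.
- We obtain the classification [1, Th. 2] from a factorization that holds below, at and above the critical salience (Theorem 2).
- We obtain the power law [1, Th. 3], under its original condition that the best response is in range, from a dominant strategy of the defender (Theorem 3). The attacks no longer need to lie on a geodesic.

The model and the formulas are those of [1]. Its remaining results are neither used nor reproved here.

## II. Related work

Table I sets the steps of [1] beside their replacements.

TABLE I. STEPS OF THE PROOFS

| Step | In [1] | Here |
|---|---|---|
| Lower bound | detection ceiling, through trade-off functions | one instance of (1) |
| Gaussian mechanism | exact trade-off function, quoted from [2] | inequality (6) |
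| Its exact visibility | from the Lipschitz constant of the statistic | not needed |
| Regimes | separate root analyses according to salience | factorization (7) |
| Statistic against a strategic attacker | Lipschitz extension from the attack pattern | distance from the benign state |

Dong, Roth and Su introduced Gaussian differential privacy and established it for the Gaussian mechanism [2]. Giraldo et al. [3] and Ünsal and Önen [4] studied the detection of attacks hidden in privacy noise before [1].

The devices we use are known. Awan and Vadhan express the privacy of a test as a constraint between its rejection probabilities at neighboring databases [5, Lemma 4.1, Cor. 4.3]. This is the closest antecedent of our form (1) of visibility. Inequality (6) is the sign argument behind the Neyman-Pearson lemma [6], applied to a half-line. Its consequence is known as a Gaussian shift inequality [7] and underlies randomized smoothing [8], [9, Lemma 2]. Optimal private binary mechanisms that depend only on a distance appear in the work of D'Oliveira, Médard and Sadeghi [10]. The integral in the proof of Theorem 3 is the standard one for the Mills ratio.

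## III. Model

### A. Monitoring

Telemetry states form a metric space $(\mathcal X,d)$. A mechanism $M$ assigns to each state $u$ the law $M(u)$ of a record $Y$. A test is a measurable function $\psi$ of the record with values in $[0,1]$, read as the probability of an alarm. The pair $(M,\psi)$ stays silent at $u$ with probability

$$\beta(u)=1-\mathbb E_{M(u)}\psi .$$

Write $\Phi$ and $\varphi$ for the distribution function and density of a standard normal variable $Z$.

**Definition 1** (Visibility). $M$ has visibility at most $\mu\ge0$ if, for every test, all states $u,v$ and all real $z$,

$$\beta(u)\ge\Phi(z)\quad\Longrightarrow\quad\beta(v)\ge\Phi\big(z-\mu\,d(u,v)\big).\tag{1}$$

Its visibility $\mu(M)$ is the least such $\mu$, or $\infty$ if there is none.

This is [1, Def. 1] written out. That definition requires every test of level $\alpha'$ at $u$ to have $\beta(v)\ge\Phi(\Phi^{-1}(1-\alpha')-\mu d(u,v))$, and we have put $\alpha'=1-\Phi(z)$. The level $\alpha'=1$ imposes nothing, and $\alpha'=0$ follows by letting $z\to\infty$.

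Fix a benign state $x$, known to the defender, and an attacked state $x^{\mathrm A}$ of *salience* $\kappa=d(x,x^{\mathrm A})>0$. Fix a false-alarm budget $\alpha\in(0,\frac12)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)>0$. A pair $(M,\psi)$ is *admissible* if $\mu(M)<\infty$ and the budget is met, that is, $\beta(x)\ge\Phi(z_\alpha)$.

For $\mu\ge0$ and a 1-Lipschitz statistic $q:\mathcal X\to\mathbb R$, the *Gaussian pair* is

$$M_\mu(u)=\mu q(u)+Z,\qquad \psi^*=\mathbf 1\{Y>\mu q(x)+z_\alpha\}.\tag{2}$$

The statistic is *matched* if $q(x^{\mathrm A})-q(x)=\kappa$. One such statistic is $q=d(x,\cdot)$.

### B. Risk

The parameters are the attack probability $\lambda\in(0,1]$, custodial trust $\tau\in[0,1)$, data sensitivity $\sigma>0$ and breach severity $\rho>0$. With the strictly increasing leakage charge $a(\mu)=2\Phi(\mu/2)-1$, the security and privacy risks of a pair are defined in [1] as

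$$R_S=\lambda\,\beta(x^{\mathrm A}),\qquad R_P=\sigma\big[(1-\tau)\,a(\mu(M))+\rho R_S\big].\tag{3}$$

## IV. The security-privacy frontier

### A. Frontier

**Theorem 1** (Frontier [1, Th. 1]). *For $0<s\le\lambda(1-\alpha)$ define*

$$m(s)=\frac{z_\alpha-\Phi^{-1}(s/\lambda)}{\kappa},\qquad \mathcal F(s)=\sigma\big[(1-\tau)\,a(m(s))+\rho s\big].$$

*(i) If an admissible pair has $R_S=s$, then $R_P\ge\mathcal F(s)$.*

*(ii) The Gaussian pair with $\mu=m(s)$ and any matched 1-Lipschitz statistic is admissible and has $R_S=s$ and $R_P=\mathcal F(s)$.*

*(iii) At $\mu=m(s)$ the exchange rate $\chi=-d\mathcal F/ds$, one-sided at the endpoint, equals*

$$\chi(\mu)=\sigma\Big[\frac{1-\tau}{\lambda\kappa}\,e^{\eta(\mu)}-\rho\Big],\qquad \eta(\mu)=\tfrac12(z_\alpha-\kappa\mu)^2-\tfrac18\mu^2.\tag{4}$$

*Proof:* Put $\mu=m(s)\ge0$, so that

$$s=\lambda\,\Phi(z_\alpha-\kappa\mu).\tag{5}$$

(i) Applying (1) to $(u,v,z)=(x,x^{\mathrm A},z_\alpha)$ gives $s\ge\lambda\Phi(z_\alpha-\kappa\mu(M))$. By (5), $\mu(M)\ge\mu$, so $R_P\ge\mathcal F(s)$.

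(ii) By (2) the pair has $\beta(x)=\Phi(z_\alpha)$ and $R_S=s$. It suffices to check (1) for $M_\mu$: the pair is then admissible with $R_P\le\mathcal F(s)$, and (i) forces equality.

Take any test $\psi$ and any $u,v,z$ with $\beta(u)\ge\Phi(z)$. After a translation of the record, and a reflection if necessary, the records at $u$ and $v$ are $Z$ and $Z+t$, where $t=\mu|q(u)-q(v)|\le\mu d(u,v)$. The ratio $L(y)=\varphi(y-t)/\varphi(y)=e^{ty-t^2/2}$ is nondecreasing, so

$$\big(1-\psi(y)-\mathbf 1\{y\le z\}\big)\,\big(L(y)-L(z)\big)\ge0,\tag{6}$$

both factors being nonpositive for $y\le z$ and nonnegative for $y>z$. Integrating against $\varphi(y)\,dy$ gives

$$\beta(v)-\Phi(z-t)\ \ge\ L(z)\big[\beta(u)-\Phi(z)\big]\ \ge\ 0,$$

which proves (1).

(iii) Along (5), $ds/d\mu=-\lambda\kappa\,\varphi(z_\alpha-\kappa\mu)<0$ and $da/d\mu=\varphi(\mu/2)$. Their quotient is $da/ds=-e^{\eta(\mu)}/(\lambda\kappa)$, which gives (4). ∎

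Parts (i) and (iii) rest on the same observations as in [1], without the intermediate statements. Most of the saving is in part (ii), where an upper bound on visibility is enough.

The one estimate that remains is itself a consequence of the theorem. Take $\mathcal X=\mathbb R$, $x=0$, $x^{\mathrm A}=\kappa$, $q(u)=u$ and $m(s)=1$. Since $a$ is strictly increasing, part (ii) forces $\mu(M_1)=1$. This says that $\mathbb Eh(Z)\ge\Phi(z)$ implies $\mathbb Eh(Z+t)\ge\Phi(z-|t|)$ for every measurable $h:\mathbb R\to[0,1]$. Every proof of Theorem 1 therefore yields the inequality that we drew from (6).

### B. Regimes

Security and privacy conflict where $\chi>0$ and are complementary where $\chi<0$. Let $\ell=\ln[\lambda\rho\kappa/(1-\tau)]$ be the logarithm of the pressure ratio, and put

$$A=\kappa^2-\tfrac14,\qquad B=\kappa z_\alpha>0,\qquad C=z_\alpha^2-2\ell,$$

$$\Delta=B^2-AC=\tfrac14z_\alpha^2+\big(2\kappa^2-\tfrac12\big)\ell .$$

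**Theorem 2** (Regimes [1, Th. 2]). *Where they are defined, let $\mu_1=C/(B+\sqrt\Delta)$ and $\mu_2=(B+\sqrt\Delta)/A$. On $(0,\infty)$ the exchange rate has the signs in Table II, apart from a single zero in case (a) when $\Delta=0$. In particular, for $\kappa\le\frac12$ it never passes from negative to positive.*

TABLE II. SIGN OF THE EXCHANGE RATE

| Case | Salience | Pressure | Sign as $\mu$ increases | Changes at |
|---|---|---|---|---|
| (a) | $\kappa>\frac12$ | $\ell\le-\frac{z_\alpha^2}{8\kappa^2-2}$ | $+$ | none |
| (b) | $\kappa>\frac12$ | $-\frac{z_\alpha^2}{8\kappa^2-2}<\ell<\frac{z_\alpha^2}2$ | $+,-,+$ | $\mu_1,\mu_2$ |
| (c) | $\kappa>\frac12$ | $\ell\ge\frac{z_\alpha^2}2$ | $-,+$ | $\mu_2$ |
| (d) | $\kappa\le\frac12$ | $\ell<\frac{z_\alpha^2}2$ | $+,-$ | $\mu_1$ |
| (e) | $\kappa\le\frac12$ | $\ell\ge\frac{z_\alpha^2}2$ | $-$ | none |

*Proof:* By (4), $\chi=\sigma\rho(e^{\eta-\ell}-1)$ has the sign of $p=2(\eta-\ell)=A\mu^2-2B\mu+C$.

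If $\Delta\le0$, then $AC>0$ and $Ap=(A\mu-B)^2-\Delta$, which is positive unless $\Delta=0$ and $\mu=B/A$. For $A>0$ this is case (a), whose condition on $\ell$ is exactly $\Delta\le0$. For $A<0$ we have $C<0$ and $p<0$ on $(0,\infty)$, as case (e) requires.

If $\Delta>0$, the number $S=B+\sqrt\Delta>0$ satisfies $S^2+AC=2BS$, so

$$p=(\mu-C/S)\,(A\mu-S).\tag{7}$$

On $(0,\infty)$ the first factor is positive if $C\le0$ and otherwise turns from negative to positive at $\mu_1$. The second is negative if $A\le0$ and otherwise turns from negative to positive at $\mu_2$. When both turn, $\mu_1<\mu_2$ because $AC<B^2<S^2$. The four combinations are cases (b)–(e). ∎

## V. Strategic attackers

Now the attacker selects one of the states $x_\kappa$, $0\le\kappa\le\bar\kappa$, where $\bar\kappa>0$ and $d(x,x_\kappa)=\kappa$. Its payoff is $\kappa^\gamma\beta(x_\kappa)$ for a fixed $\gamma>0$. Let $V$ be the supremum of this payoff over $\kappa$. The further assumption $d(x_\kappa,x_{\kappa'})=|\kappa-\kappa'|$ of [1] will not be needed.

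The statistic used in [1] is $q(u)=\inf_\kappa\{\kappa+d(u,x_\kappa)\}$. It equals $d(x,u)$: each term is at least $d(x,u)$ by the triangle inequality, with equality at $\kappa=0$.

**Theorem 3** (Power law [1, Th. 3]). *The equation $t\varphi(z_\alpha-t)=\gamma\Phi(z_\alpha-t)$ has exactly one positive root $t^*$, which is the unique maximizer of $g(t)=t^\gamma\Phi(z_\alpha-t)$ on $[0,\infty)$. Put $K=g(t^*)$, assume $\mu\ge t^*/\bar\kappa$, and let the defender choose among admissible pairs of visibility at most $\mu$.*

*(i) Every choice has $V\ge K\mu^{-\gamma}$.*

*(ii) The Gaussian pair with $q=d(x,\cdot)$ has $V=K\mu^{-\gamma}$. The best response to it is $\kappa^*=t^*/\mu$, and the two form a saddle point.*

*(iii) The detection probability at this saddle point is $1-\Phi(z_\alpha-t^*)$, whatever the value of $\mu\ge t^*/\bar\kappa$.*

*Proof:* For $t>0$, $g'(t)$ has the sign of $\gamma r(t)-t$, where

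$$r(t)=\frac{\Phi(z_\alpha-t)}{\varphi(z_\alpha-t)}=\int_0^\infty e^{(z_\alpha-t)y-y^2/2}\,dy .$$

The integral is positive and decreasing in $t$. Hence $\gamma r(t)-t$ falls strictly from a positive value to $-\infty$, which proves the claims about $t^*$.

By (1), every choice of the defender has $\beta(x_\kappa)\ge\Phi(z_\alpha-\kappa\mu)$. The Gaussian pair with $q=d(x,\cdot)$ is an allowed choice by the proof of Theorem 1(ii), and by (2) it gives equality for every $\kappa$. It is therefore a dominant strategy. The payoff against it is $\mu^{-\gamma}g(\kappa\mu)$, which is largest exactly at $\kappa^*\le\bar\kappa$. This proves (i) and (ii), since a dominant strategy and a best response to it form a saddle point. Part (iii) follows from $\kappa^*\mu=t^*$. ∎

## VI. Conclusion

In the model of [1], visibility bounds the rate at which a detector's probability of silence can fall with distance from the benign state. Adding Gaussian noise to that distance achieves the bound at every state, and the sign inequality (6) shows that this mechanism stays within its visibility. Evaluating the bound at one attacked state gives the frontier, and optimizing over the attacker's salience gives the power law.
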